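\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{What does Adam learn in the EGOP eigenbasis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

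\begin{document}
\maketitle

\begin{abstract}
Rotating the training data can change the classifier that Adam learns. DePavia, Charisopoulos and Willett removed this dependence by running Adam in the eigenbasis of the expected gradient outer product (EGOP). In their experiments this also brought back Adam's nonlinear decision boundaries, but only when the stability constant $\epsilon$ was unusually large. We determine what the method learns on the two-layer ReLU networks they study. The eigenbasis confines the linear signal to a bounded number of coordinates, where Adam's normalization slows it down. For the correlation loss, this causes a phase transition when $\epsilon$ is proportional to the width $m$. If $\epsilon\gg m$, the method is gradient descent. If $1\ll\epsilon\ll m$, it is gradient descent on inputs that have been negated at random, and it learns an even function. For $\epsilon\asymp m$ we obtain an explicit limit, and we prove that with a suitable $\epsilon$ the memoryless method attains the Bayes error exponent on their Gaussian mixture, under every rotation. No linear classifier does so. Finally, for the logistic loss and $\epsilon=0$, we show that the method fits any dataset in general position while giving $x$ and $-x$ the same label at every training point.
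\end{abstract}

\section{Introduction}

The optimizer used to train a neural network helps decide which classifier the network ends up computing. Vasudeva et al.~\cite{vasudeva} exhibited a mixture of three Gaussians on which gradient descent (GD) trains a two-layer ReLU network into a linear classifier, while Adam~\cite{adam} finds a nonlinear one that is closer to the Bayes rule. DePavia, Charisopoulos and Willett~\cite{source} then showed that this ``richness bias'' depends on the coordinates in which the data are written. A small rotation can make Adam's classifier linear too.

They asked whether an algorithm can find coordinates in which adaptive methods learn rich decision boundaries. Their candidate was the eigenbasis of the \emph{expected gradient outer product} (EGOP) of the loss~\cite{egop}. They proved that Adam in this basis, which we call EGOP-Adam, is equivariant to rotations of the data. Equivariance means that the classifier turns with the data, but it does not say what the classifier is. The evidence that it is a good one was numerical, and it came with an unexplained condition: Adam's stability constant had to be raised from $\epsilon=10^{-8}$ to $\epsilon=3$. Neither the new basis nor the larger $\epsilon$ worked alone. This leaves a basic question open.

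\begin{center}
\begin{minipage}{0.7\textwidth}
\centering\itshape
Which classifier does Adam learn in the EGOP eigenbasis, and when is it better than the one learned by gradient descent?
\end{minipage}
\end{center}

We answer this question for wide networks of the type analyzed in~\cite{vasudeva,source}. Such a network is the sum of a linear function and an even function. The linear part of the gradient is shared by all $m$ neurons, and the EGOP eigenbasis collects it into a few coordinates of size $\sqrt m$. The even part is spread over order $m$ coordinates of size one. Adam caps each coordinate at about $\sqrt\epsilon$, so it weakens the linear part relative to the even part, by an amount that depends on $\epsilon/m$.

This mechanism differs from the one behind Adam's original richness bias, and it can both help and hurt. With $\epsilon$ a suitable multiple of $m$, it gives the optimal error exponent on the Gaussian mixture in every orientation. That is a positive answer to the question of~\cite{source}. With $\epsilon$ small, it suppresses the linear part of the network even when the correct classifier is linear.

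\paragraph{Organization.} Section~\ref{sec:overview} summarizes the results and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:limit} derives the large-width limit of EGOP-Adam. Section~\ref{sec:bayes} applies it to the Gaussian mixture, and Section~\ref{sec:logistic} treats the logistic loss. The algorithms are defined in Appendix~\ref{app:methods}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and background}
The symbol $\norm{\cdot}$ means the Euclidean norm of a vector or the operator norm of a matrix. For $z\in\R$ we set $z^+=\ReLU(z)=\max(z,0)$ and $z^-=(-z)^+$, and $\sign(0)=0$. The standard Gaussian CDF is $\Phi$. A vector in $\R^{md}$ is viewed as $m$ blocks in $\R^d$, and $\one\otimes x$ is the vector whose blocks all equal $x$. The symbols $O_P$ and $o_P$ refer to $m\to\infty$ with the data fixed. Constants $c,C,K>0$ may change from line to line.

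\section{Overview of main results}\label{sec:overview}

We train the hidden weights $W=(w_1,\dots,w_m)$ of the network
\begin{equation}\label{eq:net}
f(W;x)=\sum_{k=1}^m a_k\ReLU(\ip{w_k,x}),\qquad x\in\R^d,
\end{equation}
whose outer weights $a_k\in\{\pm1\}$ are fixed. As in~\cite{source}, the constant $\epsilon$ sits under the square root in Adam's denominator, and SignGD means Adam with $\beta_1=\beta_2=0$. Our first result concerns the correlation loss used in~\cite{vasudeva,source}, on general data.

\begin{theorem}[Informal; see Theorem~\ref{thm:limit}]
Let $m,\epsilon\to\infty$ with $\epsilon/m\to\kappa^2$. Then the network trained by EGOP-Adam converges to the one trained by the following method.
\begin{enumerate}
\item If $\kappa=\infty$: GD with momentum.
\item If $0<\kappa<\infty$: GD with momentum, with the update of the linear part of the network softly clipped at level $\kappa$.
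\item If $\kappa=0$: GD with momentum on the data $(\xi x,y)$, where $\xi$ is an independent random sign. The resulting predictor is even.
\end{enumerate}
\end{theorem}

The middle regime is the only one that both differs from GD and keeps a linear part. Our second result shows that it can be exponentially better than any linear or even classifier.

\begin{theorem}[Informal; see Theorem~\ref{thm:bayes}]
Consider the Gaussian mixture of~\cite{vasudeva,source} with slope $\omega\ge3$ and small noise $\sigma$. There is a $\kappa$ such that EGOP-SignGD with $\epsilon=\kappa^2m$ reaches test error about
$\exp(-(\omega^2+1)/8\sigma^2)$
under every rotation of the data. This is the exponent of the Bayes rule. For linear classifiers $\omega^2+1$ is replaced by at most $\omega^2$, and for even classifiers by at most $1+\omega^{-2}$.
\end{theorem}

The third result shows that the loss of the linear part also occurs for the logistic loss and for $\epsilon=0$.

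\begin{theorem}[Informal; see Theorem~\ref{thm:logistic}]
On any dataset $\{(x_i,y_i)\}$ in general position, EGOP-Adam with $\epsilon=0$ and small steps drives the logistic loss down to $e^{-cm}$, and the network it finds satisfies
$\sign f(W;-x_i)=\sign f(W;x_i)=y_i$ for every $i$.
\end{theorem}

\section{Related works}\label{sec:related}

\paragraph{Implicit bias of Adam and the role of $\epsilon$.}
Wilson et al.~\cite{wilson} gave problems on which adaptive methods generalize worse than GD. With $\epsilon=0$, Adam and sign descent are associated with the $\ell_\infty$ margin, for linear models~\cite{zhang} and for homogeneous networks~\cite{tsilivis,gronich}. With $\epsilon>0$, the Euclidean margin takes over once the gradients are small~\cite{wang,fan}. That transition takes place over time. Ours is a transition in the width, and it separates a few coordinates from all the others. Closest to our positive result is~\cite{vasudeva}, where SignGD is shown to learn a wedge-shaped boundary on the mixture. That result needs axis-aligned data, and the slope of the wedge does not adapt to the Bayes slope $\omega$.

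\paragraph{Rotations and reparameterization.}
The dependence of Adam's solutions on the basis is studied in~\cite{source,singh}, and for randomly rotated linear classification in~\cite{kim}. For EGOP reparameterization, the known guarantees concern convergence rates~\cite{egop} and equivariance~\cite{source}. We know of no earlier theorem that identifies the classifier it learns. Wadia et al.~\cite{wadia} showed that whitening and second-order methods can harm generalization by discarding information in the second moments of the data. The failure in Section~\ref{sec:logistic} is similar in spirit, but it is caused by width and occurs at every fixed sample size.

\paragraph{Gradients of wide networks.}
Several ingredients of our analysis are known. Bias-free two-layer ReLU networks have a linear odd part~\cite{basri}. The gradient of a wide network contains a spike that carries the linear part of the target~\cite{ba}, and subtracting that part from the labels helps GD learn further features~\cite{damian,dandi}. We show that EGOP-Adam makes a related correction implicitly. Symmetries among neurons are known to constrain averaged curvature matrices~\cite{bernacchia,artemev}. Our proofs also use the usual coupling argument for mean-field limits~\cite{mei}, the kernel-regime estimates of~\cite{du}, the smoothed margin of~\cite{lyu}, and a comparison of Adam with sign descent as in~\cite{zhang}.

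\section{Implicit bias in the EGOP eigenbasis}\label{sec:limit}

\subsection{Problem setup}

\paragraph{Network and algorithm.}
Throughout, $d\ge2$, the $a_k$ are independent uniform signs, and $W_0$ has independent standard Gaussian entries. Adam's parameters satisfy $0\le\beta_1\le\beta_2<1$. This includes SignGD, the default values, and the values used in~\cite{source}. The EGOP is estimated from $M\ge m$ gradients at standard Gaussian weights. We allow $M=\infty$, meaning the exact EGOP. The experiments in~\cite{source} take $M=2m$.

In the variables $u_k=a_kw_k$, the network splits into its linear and even parts:
\begin{equation}\label{eq:split}
f(W;x)=\frac12\Big\langle\sum_k u_k,\,x\Big\rangle+\frac12\sum_k a_k|\ip{u_k,x}|.
\end{equation}
This change of variables is orthogonal and does not alter EGOP-Adam. From now on, gradients, the EGOP matrix $P$ and its eigenbasis $V$ are all expressed in the variables $\bu=(u_1,\dots,u_m)$.

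\paragraph{Training objectives.}
For a distribution $\D$ on $\R^d\times\{\pm1\}$ with $\E\norm x<\infty$, the \emph{correlation loss} is $\loss(W)=-\E_\D[yf(W;x)]$. Its negative gradient has blocks
\begin{equation}\label{eq:grad}
-\nabla_{u_k}\loss=b+a_ks(u_k),\qquad b=\tfrac12\E_\D[yx],\qquad s(u)=\tfrac12\E_\D[yx\sign\ip{u,x}].
\end{equation}
The function $s$ is bounded, odd and homogeneous of degree zero. At points where a loss is not differentiable, we use the value given by $\sign(0)=0$. Replacing $x$ by $-x$ with probability $\pi$, while keeping the label, multiplies $b$ by $1-2\pi$ and does not change $s$.

\begin{assumption}\label{as:corr}
We have $b\ne0$. In addition, either $\D$ has finite support, or $x$ has a density, $s$ is continuously differentiable on $\R^d\setminus\{0\}$, and $\beta_1=0$.
\end{assumption}

The \emph{logistic loss} of a sample is $\loss(W)=\sum_{i=1}^n\ell(y_if(W;x_i))$, where $\ell(z)=\log(1+e^{-z})$. For this loss the labels are arbitrary and we assume only the following.

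\begin{assumption}\label{as:log}
The vectors $x_1,\dots,x_n$ span $\R^d$, and any two of them are linearly independent.
\end{assumption}

\subsection{The eigenbasis isolates the linear signal}

\begin{lemma}\label{lem:spike}
Let $E=\spn(b)$ for the correlation loss under Assumption~\ref{as:corr}, and $E=\R^d$ for the logistic loss under Assumption~\ref{as:log}. Let $\Pi$ be the orthogonal projection onto $\one\otimes E$, and let $\widehat\Pi$ be the projection onto the $\dim E$ leading eigenvectors of $P$. Then
\[
\norm{(I-\widehat\Pi)\Pi}=O_P(m^{-1/4}).
\]
\end{lemma}

For the correlation loss the exact EGOP has a closed form. The $k$th block in~\eqref{eq:grad} equals $b+s(w_k)$, and the vectors $s(w_k)$ are independent and centered. Hence
\begin{equation}\label{eq:exact}
P=I_m\otimes\Sigma+\one\one^\T\otimes bb^\T,\qquad \Sigma=\E_{w\sim\mathcal N(0,I)}[s(w)s(w)^\T].
\end{equation}
Every eigenvalue of $\Sigma$ occurs in $P$ at least $m-1$ times. So the repeated eigenvalues that~\cite{source} treats as atypical are present in the exact EGOP for every dataset. We choose a basis of each eigenspace uniformly at random.

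\subsection{A phase transition at $\epsilon\asymp m$}

For a scalar sequence $z=(z_0,\dots,z_t)$, let $\mom_t(z)$ and $\rms_t(z)^2$ be Adam's bias-corrected first and second moments (Appendix~\ref{app:methods}). Define
\begin{equation}\label{eq:A}
\A^\epsilon_t(z)=\frac{\mom_t(z)}{\sqrt{1+\rms_t(z)^2/\epsilon}},\qquad \A^0_t=0,\qquad \A^\infty_t=\mom_t.
\end{equation}
With step size $\eta\sqrt\epsilon$, Adam adds $\eta\A_t^\epsilon(z)$ to a coordinate whose negative gradients have been $z$.

In the middle regime we need one of two conditions. The first covers the Gaussian mixture, and the second covers data without symmetry.

\begin{assumption}\label{as:frame}
One of the following holds.
\begin{enumerate}
\item[(a)] The only vectors fixed by all orthogonal maps that preserve $\D$ are the multiples of $b$.
\item[(b)] $M=\infty$, the eigenvalues of $\Sigma$ are distinct, and no eigenvector of $\Sigma$ is orthogonal to $b$.
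\end{enumerate}
\end{assumption}

Let $e_1=b/\norm b$, and let $e_2,\dots,e_d$ be an orthonormal eigenbasis of the compression of $\Sigma$ to $b^\perp$. The limit is described by a single random neuron.

\begin{definition}[Limit dynamics]\label{def:limit}
Fix $\kappa\in[0,\infty]$ and $\eta>0$. Let $a$ be a uniform sign and let $u_0\sim\mathcal N(0,I_d)$ be independent of it. Put $g_t=b+as(u_t)$ and $\bar g_t=\E g_t$, and iterate
\begin{equation}\label{eq:limit}
u_{t+1}=u_t+\eta\Big[\mom_t(g-\bar g)+\sum_{j=1}^d\A_t^{\kappa^2}\big(\ip{e_j,\bar g}\big)\,e_j\Big].
\end{equation}
The limit predictor is $f^\kappa_t(x)=\frac12\E\big[\ip{u_t,x}+a|\ip{u_t,x}|\big]$.
\end{definition}

\begin{theorem}\label{thm:limit}
Run EGOP-Adam on the correlation loss with step size $\eta\sqrt\epsilon$, under Assumption~\ref{as:corr}. Let $m\to\infty$ and $\epsilon\to\infty$ with $\epsilon/m\to\kappa^2\in[0,\infty]$. If $0<\kappa<\infty$, let Assumption~\ref{as:frame} hold as well. Then, for every fixed $t$ and $\eta$,
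\[
\sup_{\norm x\le1}\Big|\frac1m f(W_t;x)-f_t^\kappa(x)\Big|\longrightarrow0\quad\text{in probability.}
\]
For $\kappa=\infty$, recursion~\eqref{eq:limit} is GD with momentum on $\D$. For $\kappa=0$, it is GD with momentum on the law of $(\xi x,y)$, with $\xi$ an independent uniform sign, and $f_t^0$ is even.
\end{theorem}

The theorem accounts for the observation in~\cite{source} that the basis and the large $\epsilon$ are needed together. The basis separates the linear signal from the rest of the gradient, and $\epsilon/m$ decides how much of that signal survives.

The limit is simplest for SignGD under Assumption~\ref{as:frame}(a). There $\bar g_t=\gamma_te_1$ for a scalar $\gamma_t$, and~\eqref{eq:limit} becomes
\begin{equation}\label{eq:scalar}
u_{t+1}=u_t+\eta\big(c_te_1+as(u_t)\big),\qquad c_t=\norm b-\gamma_t+\psi_\kappa(\gamma_t),\qquad \psi_\kappa(\gamma)=\frac{\gamma}{\sqrt{1+\gamma^2/\kappa^2}}.
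\end{equation}
Whenever $|c_t|\le\norm b$, this is a GD step on data whose inputs are negated with probability $(1-c_t/\norm b)/2$. The method therefore acts as GD with an adaptive form of data augmentation.

\section{Decision boundaries at the critical scale}\label{sec:bayes}

We now take the mixture of~\cite{vasudeva,source}, scaled so that their parameter $\mu$ equals one. Put
\[
\mu_1=\tfrac12(\omega-\omega^{-1}),\quad \mu_3=\tfrac12(\omega+\omega^{-1}),\qquad p_1=(\mu_1,1),\quad p_2=(\mu_1,-1),\quad p_3=(-\mu_3,0).
\]
Under $\D$, the input is drawn from $\mathcal N(p_j,\sigma^2I)$, where $j=1,2,3$ has probability $\frac14,\frac14,\frac12$. The label is $+1$ for $j=1,2$ and $-1$ for $j=3$. For $U\in O(2)$, let $\D^{(U)}$ be the law of $(Ux,y)$. As $\sigma\to0$, the Bayes boundary of $\D$ tends to the wedge $\omega x_1+|x_2|=0$. We write $\err$ for the probability of misclassification.

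\begin{theorem}\label{thm:bayes}
Fix $\omega\ge3$ and $\delta\in(0,1)$. For every sufficiently large $\tau$, and then for all sufficiently small $\sigma,\eta>0$, there is a $\kappa\in(0,\infty)$ with the following property. For any $U\in O(2)$, run EGOP-SignGD on the correlation loss of $\D^{(U)}$ with $\epsilon=\kappa^2m$ and step size $\eta\sqrt\epsilon$, for $T=\lfloor\tau/\eta\rfloor$ steps. Then, with probability tending to one as $m\to\infty$,
\[
\err\big(\sign f(W_T;\cdot)\big)\le\exp\Big(-(1-\delta)\frac{\omega^2+1}{8\sigma^2}\Big).
\]
\end{theorem}

The next lemma gives the benchmarks for this bound.

\begin{lemma}\label{lem:lower}
On $\D^{(U)}$, the error of a classifier is at least
\[
\Phi\Big(-\frac{\sqrt{\omega^2+1}}{2\sigma}\Big)\ \text{always},\qquad
\frac14\Phi\Big(-\frac{\omega}{2\sigma}\Big)\ \text{if it is affine},\qquad
\Phi\Big(-\frac{\sqrt{1+\omega^{-2}}}{2\sigma}\Big)\ \text{if it is even}.
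\]
\end{lemma}

Thus the exponent in Theorem~\ref{thm:bayes} cannot be improved. For $\delta<1/(\omega^2+1)$, the error is exponentially smaller than that of every affine classifier. The last bound also shows the cost of taking $\epsilon$ too small. At the parameter values used in the figures of~\cite{source}, every even classifier has error above $27\%$, while the Bayes error is below $0.5\%$.

The proof of Theorem~\ref{thm:bayes} does not solve~\eqref{eq:scalar}, in which neurons can slide along kinks and run into the origin. Instead, a Lyapunov function shows that, for $\kappa$ not too small, the drive $c_t$ exceeds a positive threshold except during a bounded amount of time. This forces the learned predictor to be nearly monotone in $x_1$. Its sign on the Bayes wedge differs at the two ends of a range of $\kappa$, so some intermediate $\kappa$ puts the decision boundary there.

\section{Decision boundaries without the stability constant}\label{sec:logistic}

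We turn to the logistic loss and $\epsilon=0$, the usual idealization of Adam's default setting~\cite{zhang,vasudeva}.

\begin{theorem}\label{thm:logistic}
Let Assumption~\ref{as:log} hold and fix $\delta\in(0,1)$. There are constants $c,C,\tau_0>0$, depending only on the data, $\beta_1$, $\beta_2$ and $\delta$, such that the following holds for all large $m$ with probability at least $1-\delta$. EGOP-Adam on the logistic loss, with $\epsilon=0$ and any step size $\eta\le c/m$, satisfies
\begin{align}
\sup_{\norm x\le1}|f(W_t;x)-f(W_t;-x)|&\le C\big(m^{3/4}\eta t+\sqrt m\big)&&\text{for all }t,\label{eq:odd}\\
\min_i\,y_if(W_t;x_i)&\ge c\,m\,\eta t-C\sqrt m&&\text{for }\eta t\le\tau_0.\label{eq:margin}
\end{align}
Consequently there is a constant $C'$ such that, whenever $C'/\sqrt m\le\eta t\le\tau_0$,
\[
\sign f(W_t;-x_i)=\sign f(W_t;x_i)=y_i\qquad\text{for all }i.
\]
\end{theorem}

By the end of this time interval the training loss is exponentially small in $m$, so optimization has succeeded. To see what has been learned, draw any number $n\ge d$ of samples from two well-separated Gaussians with opposite means. The Bayes rule is linear, and $(x,y)$ has the same law as $(-x,-y)$. The mirrored sample $\{(-x_i,-y_i)\}$ is therefore distributed exactly like the training set, yet the network misclassifies every one of its points. Moreover, the margins at $(x,y)$ and $(-x,-y)$ add up to $y(f(W_t;x)-f(W_t;-x))$. So for $\tau_0/2\le\eta t\le\tau_0$, at least half of the test distribution has margin at most $O(m^{-1/4})\norm x$ times the smallest training margin.

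\section{Conclusions and future work}

In the EGOP eigenbasis, Adam holds back the linear part of a wide two-layer network, and the ratio $\epsilon/m$ controls by how much. A suitable ratio gives the Bayes exponent on the Gaussian mixture in every orientation. A vanishing ratio gives an even predictor. For this architecture, $\epsilon$ should therefore be treated as a regularization parameter and scaled with the width.

Our results use fixed outer weights and no bias terms, as do the theorems on decision boundaries for the mixture in~\cite{vasudeva,source}. They concern finite training horizons and large width. Theorem~\ref{thm:bayes} is a low-noise statement, and it does not give a formula for $\kappa$. It would be useful to find the best $\kappa$ at a fixed noise level, and to learn which part of a deeper network the leading EGOP eigenvectors isolate.

\appendix

\section{Review of the optimization methods}\label{app:methods}

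\paragraph{Adam.} Let $\pi_{t,j}(\beta)=\beta^j/\sum_{i=0}^t\beta^i$, with $0^0=1$. For $z=(z_0,\dots,z_t)$ put
\[
\mom_t(z)=\sum_{j=0}^t\pi_{t,j}(\beta_1)z_{t-j},\qquad \rms_t(z)=\Big(\sum_{j=0}^t\pi_{t,j}(\beta_2)z_{t-j}^2\Big)^{1/2}.
\]
These maps act on vectors coordinate by coordinate. If $z_t$ is the negative gradient at $\theta_t$, then Adam with step size $\eta$ sets
\[
\theta_{t+1}=\theta_t+\eta\,\mom_t(z)\big/\sqrt{\rms_t(z)^2+\epsilon},
\]
with $0/0=0$. GD with momentum sets $\theta_{t+1}=\theta_t+\eta\mom_t(z)$. We have $(1-\beta)\beta^j\le\pi_{t,j}(\beta)\le\beta^j$. Since $\beta_1\le\beta_2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ratio}
|\mom_t(z)|\le K_0\rms_t(z),\qquad K_0=(1-\beta_2)^{-1}.
\end{equation}

\paragraph{EGOP reparameterization \cite{egop,source}.} Draw standard Gaussian weights $W^{(1)},\dots,W^{(M)}$, independent of each other and of $(a,W_0)$, and form
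\[
P=\frac1M\sum_{l=1}^M\nabla\loss(W^{(l)})\nabla\loss(W^{(l)})^\T.
\]
For $M=\infty$, replace the average by the expectation. Let $V$ be an orthogonal matrix of eigenvectors of $P$, chosen uniformly at random within each eigenspace. Run Adam on $\theta$, where $\bu=V\theta$. Permuting or negating columns of $V$ does not change the resulting weights.

\section{Proofs}\label{app:proofs}

We use the following fact several times. Suppose $Z\in\R^{md}$ has independent centered blocks of norm at most $C$, and $v$ is a fixed unit vector. Expanding the powers of $\ip{v,Z}$ gives
\begin{equation}\label{eq:moments}
\E\ip{v,Z}^2\le C^2,\qquad \E\ip{v,Z}^4\le3C^4.
\end{equation}

\subsection{Proofs from Section~\ref{sec:limit}}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Condition on $a$. Each sampled negative gradient has the form $\one\otimes q+S$ with $q\in E$. For the correlation loss, $q=b$ and $S$ has blocks $s(w_k)$. For the logistic loss,
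\begin{equation}\label{eq:loggrad}
q=\frac12\sum_i\alpha_iy_ix_i,\qquad S=\sum_i\alpha_iy_iS_i,\qquad \alpha_i=\frac1{1+e^{y_if(W;x_i)}}\in(0,1),
\end{equation}
where $S_i$ has the independent centered blocks $\frac12a_k\sign\ip{u_k,x_i}\,x_i$.

In both cases $\norm S^2\le Cm$. Also $\norm{\E SS^\T}\le C$ by~\eqref{eq:moments}, where for the logistic loss we use $\ip{v,S}^2\le n\sum_i\ip{v,S_i}^2$. The average of $M$ copies of $SS^\T$ differs from its mean by a matrix whose expected squared Frobenius norm is at most $Cm^2/M\le Cm$. So this average has operator norm $O_P(\sqrt m)$.

Let $B$ be the average of the $M$ copies of $qq^\T$, as an operator on $E$. We claim that $\norm{B^{-1}}=O_P(1)$. For the correlation loss this is clear. For the logistic loss, take any sequence of sign vectors along which $m^{-1/2}\sum_ka_k$ converges. By the central limit theorem, $m^{-1/2}(f(W;x_i))_{i\le n}$ tends to a Gaussian vector $N$ whose covariance is that of $(\ip{w,x_i}^+)_{i\le n}$. This covariance is nonsingular, because these $n$ functions of $w$ have kinks on distinct hyperplanes, so no nontrivial combination of them is constant. Hence $(\alpha_i)_i$ tends in law to the vector of indicators of the events $y_iN_i<0$, and every pattern of indicators has positive probability. The patterns with a single nonzero entry show that $\lim\E qq^\T\succeq c\sum_ix_ix_i^\T\succ0$. Since $m^{-1/2}\sum_ka_k$ is tight and $B-\E qq^\T\to0$ in probability, the claim follows by passing to subsequences.

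Now write $P=\Gamma\Gamma^\T$, where the columns of $\Gamma$ are the sampled negative gradients divided by $\sqrt M$. If $M=\infty$, then $\Gamma$ is the corresponding operator on $L^2$ of the sampling distribution. Split $\Gamma=\Gamma_1+\Gamma_2$ according to $\one\otimes q+S$. We have shown that $\norm{\Gamma_2}=O_P(m^{1/4})$. With probability tending to one $\Gamma_1$ has range $\one\otimes E$, and its pseudoinverse has norm $O_P(m^{-1/2})$. The number $\norm{(I-\widehat\Pi)\Gamma}$ is the $(\dim E+1)$st singular value of $\Gamma$, which is at most $\norm{\Gamma_2}$ because $\Gamma_1$ has rank $\dim E$. Therefore
\[
\norm{(I-\widehat\Pi)\Pi}=\norm{(I-\widehat\Pi)\Gamma_1\Gamma_1^\dagger}\le2\norm{\Gamma_2}\,\norm{\Gamma_1^\dagger}=O_P(m^{-1/4}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cont}
Under Assumption~\ref{as:corr}, each $u_t$ in Definition~\ref{def:limit} is almost surely a continuity point of $s$.
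\end{lemma}
\begin{proof}
The discontinuities of $s$ form a null set, so it suffices to show that $u_t$ has a density. If $\D$ has finite support, then $s$ takes finitely many values. So does $u_t-u_0$, and $u_t$ has a density because $u_0$ does.

In the other case $\beta_1=0$. Given $a$, the vector $u_{t+1}$ is then the image of $u_t$ under the map $u\mapsto u+\eta as(u)$, followed by a deterministic translation. Along each ray from the origin, the Jacobian determinant of this map is a polynomial in $1/\norm u$ with constant term one. It is thus nonzero almost everywhere. By the inverse function theorem, preimages of null sets are null, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: the two extreme regimes.} For $\kappa=\infty$, the bracket in~\eqref{eq:limit} equals $\mom_t(g)$, which is GD with momentum. Let $\kappa=0$. Since $s$ is odd, induction shows that $(a,u_0,\dots,u_t)$ and $(a,-u_0,\dots,-u_t)$ have the same law and that $\bar g_t=b$. The bracket therefore equals $\mom_t(as(u))$, which by~\eqref{eq:grad} is the update for the law of $(\xi x,y)$. Also $\E u_t=0$, so $f_t^0$ is even.

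\emph{Step 2: the mean gradient occupies few coordinates.} For $\kappa<\infty$, we claim that there is an $r\in\{1,d\}$ such that, after permuting and negating the columns $v_j$ of $V$,
\begin{equation}\label{eq:frame}
\bar g_t\in\spn(e_1,\dots,e_r)\ \text{ for all }t,\qquad \norm{v_j-m^{-1/2}\one\otimes e_j}=o_P(1)\ \text{ for }j\le r.
\end{equation}
If $\kappa=0$, this holds with $r=1$ by Step~1 and Lemma~\ref{lem:spike}.

Under Assumption~\ref{as:frame}(a), let $R$ be an orthogonal map preserving $\D$. Then $Rb=b$ and $s(Ru)=Rs(u)$. If $\bar g_0,\dots,\bar g_{t-1}$ are multiples of $b$, the first $t$ updates commute with $R$. So $(a,Ru_t)$ has the law of $(a,u_t)$, and $R\bar g_t=\bar g_t$. As $R$ was arbitrary, $\bar g_t$ is a multiple of $b$. Again~\eqref{eq:frame} holds with $r=1$.

Under Assumption~\ref{as:frame}(b) we take $r=d$. By~\eqref{eq:exact}, $P$ acts on $\one\otimes\R^d$ as $\Sigma+mbb^\T$, and on the orthogonal complement its eigenvalues are those of $\Sigma$. The $d-1$ smallest eigenvalues of $\Sigma+mbb^\T$ are at most $\norm\Sigma$, so their unit eigenvectors $v$ satisfy $\ip{b,v}=O(1/m)$. Projecting the eigenvalue equation onto $b^\perp$ shows that any limit of these $d-1$ eigenpairs is a full set of eigenpairs of the compression of $\Sigma$. Under (b), the eigenvalues of the compression strictly interlace those of $\Sigma$. So for large $m$, all $d$ eigenvalues of $\Sigma+mbb^\T$ are simple eigenvalues of $P$, and their eigenvectors converge to $e_1,\dots,e_d$ up to sign. This proves~\eqref{eq:frame}.

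\emph{Step 3: one update along independent neurons.} Let $\bu_t^*$ consist of $m$ copies of~\eqref{eq:limit}, the $k$th started from the sign and initial weight of the $k$th neuron. Let $G_t^*$ be the negative gradient at $\bu_t^*$. Then $G_t^*=\one\otimes\bar g_t+Z_t$, where $Z_t$ has independent, centered and bounded blocks. The sampled gradients have blocks $b+s(w_k^{(l)})$, which do not involve $a$. Hence $V$ is independent of $(a,\bu_0)$, and so of the $Z_t$.

Write $\mathcal U_t(G)=V\A_t^\epsilon(V^\T G_0,\dots,V^\T G_t)$ for Adam's update direction. From~\eqref{eq:A} and~\eqref{eq:ratio} we get
\begin{equation}\label{eq:Aprops}
\norm{\nabla\A_t^\epsilon}\le1+K_0,\qquad
|\A_t^\epsilon-\mom_t|\le\frac{|\mom_t|\,\rms_t}{\sqrt\epsilon},\qquad
\A_t^\epsilon(\sqrt m\,z)=\sqrt m\,\A_t^{\epsilon/m}(z).
\end{equation}
For the first bound, put $\rho=\rms_t/\sqrt\epsilon$. The maps $\mom_t$ and $\rms_t$ are $1$-Lipschitz, so differentiating the numerator contributes at most $1$ and differentiating the denominator at most $K_0\rho^2(1+\rho^2)^{-3/2}$. In particular $\mathcal U_t$ is Lipschitz, uniformly in $m$ and $\epsilon$. We claim that
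\begin{equation}\label{eq:onestep}
\norm{\bu_{t+1}^*-\bu_t^*-\eta\,\mathcal U_t(G^*)}=o_P(\sqrt m).
\end{equation}

If $\kappa=\infty$, every coordinate of $V^\T G_i^*$ is $O(\sqrt m)=o(\sqrt\epsilon)$, and~\eqref{eq:onestep} follows from the second bound in~\eqref{eq:Aprops}. Let $\kappa<\infty$. By~\eqref{eq:moments} and~\eqref{eq:frame}, $G_i^*$ is within $o_P(\sqrt m)$ of
\[
G_i'=\sqrt m\sum_{j\le r}\ip{e_j,\bar g_i}v_j+\sum_{j>r}\ip{v_j,Z_i}v_j .
\]
We may therefore replace $G^*$ by $G'$ in~\eqref{eq:onestep}. Now
\[
\mathcal U_t(G')=\sqrt m\sum_{j\le r}\A_t^{\epsilon/m}\big(\ip{e_j,\bar g}\big)v_j+\sum_{j>r}\A_t^\epsilon\big(\ip{v_j,Z}\big)v_j .
\]
The first term equals $\one\otimes\sum_{j\le d}\A_t^{\kappa^2}(\ip{e_j,\bar g})e_j+o_P(\sqrt m)$; when $\kappa=0$ this uses~\eqref{eq:ratio}. For the second term, \eqref{eq:moments} and~\eqref{eq:Aprops} give
\[
\E\sum_{j>r}\big|(\A_t^\epsilon-\mom_t)(\ip{v_j,Z})\big|^2\le\frac1\epsilon\sum_{j>r}\E\Big(\sum_{i\le t}\ip{v_j,Z_i}^2\Big)^2\le\frac{Cm}\epsilon=o(m).
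\]
So the second term equals $\mom_t(Z)+o_P(\sqrt m)$. Comparing with~\eqref{eq:limit} proves~\eqref{eq:onestep}.

\emph{Step 4: induction over time.} Let $\bu_t$ and $G_t$ be the true iterates and negative gradients. Suppose $\norm{\bu_i-\bu_i^*}=o_P(\sqrt m)$ for $i\le t$, which holds for $t=0$. For $\delta>0$ let $\mathrm{osc}_\delta(u)=\sup_{\norm{u'-u}<\delta}\norm{s(u')-s(u)}$. Then
\[
\frac1m\norm{G_i-G_i^*}^2\le\frac1m\sum_k\mathrm{osc}_\delta\big((\bu_i^*)_k\big)^2+\frac{C\norm{\bu_i-\bu_i^*}^2}{m\delta^2}.
\]
The first term has mean $\E\,\mathrm{osc}_\delta(u_i)^2$, which tends to zero with $\delta$ by Lemma~\ref{lem:cont}. Hence $\norm{G_i-G_i^*}=o_P(\sqrt m)$ for $i\le t$. The Lipschitz property of $\mathcal U_t$ and~\eqref{eq:onestep} now give $\norm{\bu_{t+1}-\bu_{t+1}^*}=o_P(\sqrt m)$.

Replacing $\bu_t$ by $\bu_t^*$ changes $f/m$ on the unit ball by at most $\norm{\bu_t-\bu_t^*}/\sqrt m$. At $\bu_t^*$, the function $f/m$ converges pointwise to $f_t^\kappa$ by the law of large numbers. Its Lipschitz constant is $O_P(1)$, so the convergence is uniform on the unit ball.
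\end{proof}

\subsection{Proofs from Section~\ref{sec:bayes}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We may take $U=I$. Let $r_j$ be the error on the $j$th Gaussian, so that $\err=\frac14(r_1+r_3)+\frac14(r_2+r_3)$. The two error probabilities of any test between $\mathcal N(p,\sigma^2I)$ and $\mathcal N(p',\sigma^2I)$ sum to at least $2\Phi(-\norm{p-p'}/2\sigma)$. The first bound follows from $\norm{p_j-p_3}^2=\omega^2+1$ for $j=1,2$. For an even classifier we may replace $p_3$ by $-p_3$, and $\norm{p_j+p_3}^2=1+\omega^{-2}$.

For a nonconstant affine classifier, let $d_j$ be the distance from $p_j$ to the boundary, counted as negative if $p_j$ is misclassified. Then $\frac12(d_1+d_2)+d_3\le\norm{\frac12(p_1+p_2)-p_3}=\omega$. So some $d_j$ is at most $\omega/2$, and $r_j\ge\Phi(-\omega/2\sigma)$. A constant classifier has error $\frac12$.
\end{proof}

We now prepare the proof of Theorem~\ref{thm:bayes}. In the rest of this subsection, $u_1$ and $u_2$ denote the two coordinates of $u$, and time is written as an argument. Put
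\[
\nu=\frac1{4\omega},\qquad \lambda=\frac{\mu_3}4=\nu+\frac{\mu_1}4,\qquad \kappa_0=\frac3{11\omega},\qquad v_0=\psi_{\kappa_0}\Big(\frac{\mu_1}4\Big).
\]
For $\omega\ge3$ we have $\mu_1\ge4/3$, so $v_0^{-2}=16/\mu_1^2+121\omega^2/9\le130\omega^2/9<16\omega^2$. Thus $v_0>\nu$. Fix $c_*=(\nu+v_0)/2$.

For the mixture, $b=(\omega/4)e_1$ with $e_1=(1,0)$. Write $\hat u=u/\norm u$ and $h(z)=2\Phi(z/\sigma)-1$. If $x\sim\mathcal N(p,\sigma^2I)$, then $\E[x\sign\ip{u,x}]=h(\ip{\hat u,p})\,p+2\sigma\Phi'(\ip{\hat u,p}/\sigma)\,\hat u$. So $s$ is smooth away from the origin, and uniformly in $u\neq0$,
\begin{equation}\label{eq:s}
s(u)=\tfrac18\big[h(\ip{\hat u,p_1})p_1+h(\ip{\hat u,p_2})p_2\big]-\lambda h(\mu_3\hat u_1)e_1+O(\sigma).
\end{equation}
If $u_1\ge0$, the two values of $h$ in the bracket have a sum in $[0,2]$, because $h$ is odd and increasing. Since $s$ is odd, it follows that $|s_1(u)|\le\lambda+O(\sigma)$ for all $u$. In~\eqref{eq:scalar} this gives
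\begin{equation}\label{eq:apriori}
|\gamma_t-\omega/4|\le\lambda+O(\sigma),\qquad \gamma_t\ge\mu_1/4-O(\sigma),\qquad |c_t-\psi_\kappa(\gamma_t)|\le\lambda+O(\sigma).
\end{equation}
The mean increment of the first coordinate in step $t$ is $\eta\psi_\kappa(\gamma_t)$.

The limit of~\eqref{eq:s} as $\sigma\to0$ is the following set-valued map. For $u\ne0$, let $\mathcal S(u)$ be the set of vectors
\[
\Big(-\zeta\big(\nu+\tfrac14\chi\mu_1\big),\ \tfrac14\chi\sign(u_2)\Big).
\]
Here $\zeta=\sign(u_1)$ if $u_1\ne0$, and $\zeta\in[-1,1]$ if $u_1=0$. Also $\chi=0$ if $|u_2|<\mu_1|u_1|$, $\chi=1$ if $|u_2|>\mu_1|u_1|$, and $\chi\in[0,1]$ in the case of equality. Let $\mathcal S(0)=[-\lambda,\lambda]\times[-\frac14,\frac14]$. The map $\mathcal S$ is bounded and has convex values and a closed graph.

\begin{definition}\label{def:flow}
A \emph{noiseless flow} on $[0,\tau]$ consists of a uniform sign $a$, a random path $u(\cdot)$ that is Lipschitz, and a deterministic measurable function $c(\cdot)$ with $|c|\le\omega$, such that:
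\begin{enumerate}
\item[(i)] $u(0)\sim\mathcal N(0,I_2)$ is independent of $a$, and the law of $(a,u)$ is invariant under $u_2\mapsto-u_2$;
\item[(ii)] almost surely, $\dot u\in c(t)e_1+a\mathcal S(u)$ for almost every $t$;
\item[(iii)] $v(t):=\E\dot u_1(t)\ge v_0$ for almost every $t$.
\end{enumerate}
The flow is \emph{slow} if $v\le\kappa_0$ and $|c|\le\kappa_0+\lambda$. It is \emph{fast} if $c\equiv\omega/4$. Its predictor is $F(x)=\frac12\E[\ip{u(\tau),x}+a|\ip{u(\tau),x}|]$.
\end{definition}

\begin{lemma}\label{lem:compact}
Fix $\tau$ and let $T=\lfloor\tau/\eta\rfloor$. Along any sequence with $\sigma,\eta\to0$ and $\kappa\in[\kappa_0,\infty]$, a subsequence of the functions $f_T^\kappa$ converges uniformly on the unit circle to the predictor of a noiseless flow. The flow is slow if $\kappa=\kappa_0$ throughout, and fast if $\kappa=\infty$ throughout.
\end{lemma}
\begin{proof}
Interpolate the iterates of~\eqref{eq:scalar} linearly, giving each step duration $\eta$, and view $c_t$ as a step function. The paths are uniformly Lipschitz and start from a Gaussian, so their laws are tight. Pass to a subsequence along which these laws converge and the step functions converge weak-$*$ in $L^\infty$ to some $c$. By Skorokhod's theorem we may assume that the paths converge uniformly, almost surely. Their values are uniformly integrable, so the means and the predictors converge. The predictors are uniformly Lipschitz, so they converge uniformly on the circle.

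Property (i) passes to the limit. So do (iii), the bound $|c|\le\omega/4+2\lambda\le\omega$, and the slow and fast conditions. Indeed, they follow from~\eqref{eq:scalar} and~\eqref{eq:apriori}, because for $\gamma>0$ the function $\psi_\kappa(\gamma)$ increases in both arguments and is at most $\min(\kappa,\gamma)$.

For (ii) we use the convergence theorem for differential inclusions~\cite[Ch.~1, \S4, Thm.~1] in the following form. Let a set-valued map be bounded, with convex values and a closed graph. Suppose that $u^{(n)}\to u$ and $y^{(n)}\to y$ uniformly, that the $y^{(n)}$ are uniformly Lipschitz, and that the distance from $(u^{(n)}(t),\dot y^{(n)}(t))$ to the graph tends to zero for almost every $t$. Then $(u(t),\dot y(t))$ lies in the graph for almost every $t$.

By~\eqref{eq:s}, the distance from $(u,s(u))$ to the graph of $\mathcal S$ tends to zero with $\sigma$, uniformly for bounded $u$. To see this, compare $s(u)$ with $\mathcal S(u)$ if $u$ is at angle more than $\sqrt\sigma$ from the three lines $p_j^\perp$. Otherwise compare it with $\mathcal S(u')$, where $u'$ is the projection of $u$ onto the nearest of these lines. The theorem now applies to $y^{(n)}(t)=a\big(u^{(n)}(t)-e_1\int_0^tc^{(n)}\big)$ and gives (ii).
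\end{proof}

In the next two lemmas, $K$, $k>0$ and all implied constants depend only on $\omega$. We write $\E_+$ and $\E_-$ for expectation given $a=1$ and $a=-1$. We repeatedly use the fact that a Lipschitz function has zero derivative almost everywhere on its zero set.

\begin{lemma}\label{lem:structure}
Every noiseless flow satisfies $\int_0^\tau(c_*-c)^+dt\le K$. Moreover, put
\[
R_\pm=\E_\pm u_1^+(\tau),\qquad H(x)=\E_+\big(u_1^+(\tau)x_1+u_2(\tau)x_2\big)^+ .
\]
Then $\E u_1^-(\tau)\le K$, $R_\pm\ge k\tau$, and
\begin{equation}\label{eq:rep}
2F(x)=H(x)-R_-\,x_1^-+O(\norm x).
\end{equation}
\end{lemma}
\begin{proof}
The definition of $\mathcal S$ gives the following bounds almost everywhere. If $a=1$, then
\begin{equation}\label{eq:plus}
\tfrac d{dt}u_1^+\le(c-\nu)^+,\qquad \tfrac d{dt}u_1^-\le(c+\nu)^-.
\end{equation}
If $a=-1$, then $\frac d{dt}|u_2|\le0$, and
\begin{equation}\label{eq:minus}
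|\dot u_1-c|\le\nu-\mu_1\tfrac d{dt}|u_2|\quad\text{when }u\ne0,\qquad \dot u=0\quad\text{when }u=0.
\end{equation}
Consider the Lyapunov function
\[
N(t)=\tfrac12\E_+u_1^-(t)+\tfrac12\mu_1\E_-|u_2(t)|\ \ge0 .
\]
We have $v=\frac12\frac d{dt}\E_+(u_1^+-u_1^-)+\frac12\E_-\dot u_1$. So~\eqref{eq:plus} and~\eqref{eq:minus} give
\[
v_0\le v\le\tfrac12(c-\nu)^++\tfrac12(c+\nu)^+-\dot N .
\]
When $c\le c_*$, the first two terms on the right sum to at most $c_*$, because $c_*>\nu$. At such times $\dot N\le-(v_0-c_*)$. When $c>c_*$, both terms of $N$ are nonincreasing. Hence the set of times with $c\le c_*$ has measure at most $N(0)/(v_0-c_*)$. Since $|c|\le\omega$, there is a constant $K_1$ with $\int_0^\tau(c_*-c)^+dt\le K_1$.

As $N$ is nonincreasing, $\E_+u_1^-(\tau)$ and $\E_-|u_2(\tau)|$ are at most $K$. For $a=-1$, \eqref{eq:minus} gives $\dot u_1\ge-(c_*-c)^++\mu_1\frac d{dt}|u_2|$. Thus $u_1(\tau)\ge u_1(0)-K_1-\mu_1|u_2(0)|$, and $\E_-u_1^-(\tau)\le K$. Now
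\[
2F(x)=\E_+\ip{u(\tau),x}^+-\E_-\ip{u(\tau),x}^- .
\]
Replace $u(\tau)$ by $(u_1^+,u_2)$ in the first term and by $(u_1^+,0)$ in the second. By the bounds just obtained, the error is $O(\norm x)$. This proves~\eqref{eq:rep}.

Finally, suppose that $\mu_1(u_1(0)-K_1)>|u_2(0)|$. This event has a fixed positive probability for either sign $a$. While $\mu_1u_1>|u_2|$, the coordinate $u_2$ is constant and $\dot u_1\ge c-\nu$, so
$u_1(t)\ge u_1(0)-K_1+(c_*-\nu)t$.
The path therefore never leaves this region, and $u_1(\tau)\ge(c_*-\nu)\tau$. Hence $R_\pm\ge k\tau$.
\end{proof}

Let $x^*=(-1,\omega)$, a point on the Bayes wedge, and let $D(x)=x_1+|x_2|/\omega$.

\begin{lemma}\label{lem:signs}
If $\tau$ is large enough, then $F(x^*)\le-1$ for every fast flow and $F(x^*)\ge1$ for every slow flow. Moreover, every noiseless flow with $F(x^*)=0$ satisfies
\begin{equation}\label{eq:wedge}
\sign(D(x))\,F(x)\ge\tfrac14k\tau|D(x)|-K\norm x\qquad\text{for all }x.
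\end{equation}
\end{lemma}
\begin{proof}
By the symmetry in $u_2$,
\begin{equation}\label{eq:H}
\tfrac\omega2\E_+|u_2(\tau)|-R_+\le H(x^*)\le\tfrac\omega2\E_+|u_2(\tau)|.
\end{equation}

\emph{Fast flows.} Here $\dot u_1\ge\omega/4-\lambda>0$, so a path visits the origin at most once. Then~\eqref{eq:minus} gives $R_-\ge(\omega/4-\nu)\tau-K$. Since $|\dot u_2|\le\frac14$, \eqref{eq:rep} and~\eqref{eq:H} yield $2F(x^*)\le-(\omega/8-\nu)\tau+K$. The coefficient $\omega/8-\nu$ is positive.

\emph{Slow flows.} Let $a=1$, so that $|u_2|$ is nondecreasing. In the open cone $|u_2|>\mu_1|u_1|$ we have $\frac d{dt}|u_2|=\frac14$ and $\frac d{dt}|u_1|\le(|c|-\lambda)^+\le\kappa_0$. As $\mu_1\kappa_0<\frac14$, a path that enters this cone stays in it. Suppose $u_1(0)<0$ and $u_2(0)\ne0$, which has probability $\frac12$. While $u_1<0$ we have $\dot u_1\ge c\ge c_*-(c_*-c)^+$. So $u_1$ cannot stay negative beyond time $(|u_1(0)|+K)/c_*$, and when it reaches zero the path is in the cone. It follows that $\E_+|u_2(\tau)|\ge\tau/8-K$. Also
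\[
R_++R_-=2\E u_1(\tau)+2\E u_1^-(\tau)\le2\kappa_0\tau+K .
\]
By~\eqref{eq:rep} and~\eqref{eq:H}, $2F(x^*)\ge(\omega/16-2\kappa_0)\tau-K$. The coefficient is positive because $\omega^2\ge9>96/11$.

\emph{The sign pattern.} Suppose $F(x^*)=0$, so that $H(x^*)=R_-+O(1)$. The function $H$ is positively homogeneous, even in $x_2$, and nondecreasing in $x_1$. Given $x$, put $x'=(-|x_2|/\omega,x_2)$. Then $H(x')=R_-|x_2|/\omega+O(\norm x)$.

If $D(x)<0$, then $H(x)\le H(x')$, and~\eqref{eq:rep} gives $2F(x)\le R_-D(x)+O(\norm x)$. If $D(x)>0$ and $x_1\le0$, then $H(x)\ge H(x')$, which gives $2F(x)\ge R_-D(x)-O(\norm x)$. If $x_1>0$, then $H(x)\ge H(x')$, and also $H(x)\ge R_+x_1$ by Jensen's inequality. Averaging these two bounds gives $2F(x)\ge\frac12\min(R_+,R_-)D(x)-O(\norm x)$. In each case~\eqref{eq:wedge} follows from $R_\pm\ge k\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
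The distribution $\D^{(U)}$ satisfies Assumption~\ref{as:corr}. It satisfies Assumption~\ref{as:frame}(a) because it is invariant under the reflection that fixes its vector $b$. Rotating the data by $U$ rotates the law of the iterates in~\eqref{eq:scalar}, and so replaces $f_T^\kappa(x)$ by $f_T^\kappa(U^\T x)$. It therefore suffices to choose $\kappa$ for $U=I$.

The lines $\omega x_1\pm x_2=0$ are the perpendicular bisectors of the segments from $p_3$ to $p_1$ and $p_2$. So each $p_j$ lies on the correct side of the wedge $D=0$, at distance at least $\frac12\sqrt{\omega^2+1}$ from it. Put $\varrho=\frac12\sqrt{(1-\delta)(\omega^2+1)}$, and let $X$ be the union of the closed discs of radius $\varrho$ around $p_1,p_2,p_3$. On each disc, $\sign D$ equals the label of the center, and $|D|$ is bounded away from zero. Take $\tau$ so large that the first part of Lemma~\ref{lem:signs} applies and the right side of~\eqref{eq:wedge} is at least $1$ on $X$.

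By Lemmas~\ref{lem:compact} and~\ref{lem:signs}, for all small $\sigma$ and $\eta$ we have
$f_T^{\kappa_0}(x^*)>0>f_T^\infty(x^*)$,
since a sequence of exceptions would produce a slow or fast flow with the wrong sign. For fixed $\sigma$ and $\eta$, the map $\kappa\mapsto f_T^\kappa(x^*)$ is continuous on $[\kappa_0,\infty]$. Indeed, if $\kappa'\to\kappa$, then by induction the iterates of~\eqref{eq:scalar} converge almost surely, using Lemma~\ref{lem:cont} and dominated convergence. So there is a $\kappa=\kappa(\sigma,\eta)\in(\kappa_0,\infty)$ with $f_T^\kappa(x^*)=0$.

With this choice, every subsequential limit $F$ in Lemma~\ref{lem:compact} has $F(x^*)=0$, and so $\sign(D)F\ge1$ on $X$. Hence $\sign(D)f_T^\kappa\ge\frac12$ on $X$ for all small $\sigma$ and $\eta$. By Theorem~\ref{thm:limit}, with probability tending to one, $\sign f(W_T;\cdot)=\sign D$ on $X$. A test point can then be misclassified only if it is farther than $\varrho$ from its own center. In the plane, this has probability $\exp(-\varrho^2/2\sigma^2)$, which is the claimed bound.
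\end{proof}

\subsection{Proofs from Section~\ref{sec:logistic}}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
The constants $c,C$ below do not depend on $m$, $\eta$, $t$ or $\tau_0$. We choose $\tau_0\le1$ in Step~4.

\emph{Step 1: the initialization.} Let $S_i$ be the vectors in~\eqref{eq:loggrad}, evaluated at $W_0$. For large $m$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\norm{(I-\widehat\Pi)\Pi}\le Cm^{-1/4}$, where $\Pi$ projects onto $\one\otimes\R^d$.
\item[(b)] $\norm{\sum_k(\bu_0)_k}\le C\sqrt m$, and $|f(W_0;x_i)|\le C\sqrt m$ for all $i$.
\item[(c)] $\norm{V^\T S_i}_4\le Cm^{1/4}$ for all $i$.
\item[(d)] $\norm{\sum_i\alpha_iy_iS_i}\ge c\sqrt m\,\norm\alpha_1$ for all $\alpha\in\R^n$.
\item[(e)] For each $i$, at most $\sqrt{\tau_0}\,m$ neurons have $|\ip{(\bu_0)_k,x_i}|\le\sqrt{\tau_0}\norm{x_i}$.
\end{enumerate}
Item (a) is Lemma~\ref{lem:spike}, and (b) is Chebyshev's inequality. Item (c) follows from~\eqref{eq:moments}, applied conditionally on $(a,V)$, and Markov's inequality. Items (d) and (e) follow from the law of large numbers. For (d) we also need the limit of the Gram matrix $\ip{S_i,S_j}/m$ to be nonsingular. If $\alpha$ is in its kernel, then $\sum_i\alpha_i\sign\ip{u,x_i}\,x_i=0$ for almost every $u$. Crossing the hyperplane $x_i^\perp$ at a point that lies on no other $x_j^\perp$ shows that $\alpha_i=0$.

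\emph{Step 2: the linear part.} Treating the $d$ leading coordinates separately from the rest, (a) gives
\begin{equation}\label{eq:l1lin}
\norm{V^\T(\one\otimes x)}_1\le\sqrt d\,\sqrt m\norm x+\sqrt{md}\cdot Cm^{1/4}\norm x\le Cm^{3/4}\norm x .
\end{equation}
Write $\theta_{t+1}=\theta_t+\eta\Delta_t$. By~\eqref{eq:ratio}, $\norm{\Delta_t}_\infty\le K_0$. By~\eqref{eq:split},
\[
f(W_t;x)-f(W_t;-x)=\ip{\one\otimes x,\bu_0}+\ip{V^\T(\one\otimes x),\theta_t-\theta_0}.
\]
So~\eqref{eq:odd} follows from (b), \eqref{eq:l1lin} and H\"older's inequality.

\emph{Step 3: the gradient has large $\ell_1$ norm.} Let $J_i(\theta)$ be the gradient of $y_if(W;x_i)$ with respect to $\theta$. Then $\norm{J_i(\theta)}\le C\sqrt m$ and $\norm{J_i(\theta)}_1\le Cm$. The negative gradient of the loss is $z(\theta)=\sum_i\alpha_i(\theta)J_i(\theta)$, with $\alpha_i$ as in~\eqref{eq:loggrad}. At the initialization, $J_i(\theta_0)=y_iV^\T(\frac12\one\otimes x_i+S_i)$.

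H\"older's inequality gives $\norm q_1\ge\norm q^3/\norm q_4^2$ for every $q\neq0$. Apply it to $q=V^\T\sum_i\alpha_iy_iS_i$, and use (c), (d) and~\eqref{eq:l1lin}. For large $m$ we obtain a constant $c_0>0$ such that
\begin{equation}\label{eq:l1}
\Big\lVert\sum_i\alpha_iJ_i(\theta_0)\Big\rVert_1\ge c_0\,m\norm\alpha_1\qquad\text{for all }\alpha\in\R^n .
\end{equation}

While $\eta t\le\tau_0$, the iterates lie in the cube $Q=\{\theta:\norm{\theta-\theta_0}_\infty\le K_0\tau_0\}$. On $Q$ we have $\norm{\bu-\bu_0}^2\le C\tau_0^2m$, so at most $C\tau_0m$ neurons have moved by $\sqrt{\tau_0}$ or more. Together with (e), this shows that at most $C\sqrt{\tau_0}\,m$ of the values $\sign\ip{u_k,x_i}$ have changed. Hence
\begin{equation}\label{eq:J}
\norm{J_i(\theta)-J_i(\theta_0)}\le C\tau_0^{1/4}\sqrt m\qquad\text{for }\theta\in Q .
\end{equation}
Put $z_t=z(\theta_t)$ and $\Lambda_t=\sum_i\alpha_i(\theta_t)$. By~\eqref{eq:l1} and~\eqref{eq:J},
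\begin{equation}\label{eq:zlarge}
\norm{z_t}_1\ge\big(c_0-C\tau_0^{1/4}\big)\,m\Lambda_t .
\end{equation}

\emph{Step 4: each step decreases the loss.} The quantity $\log\alpha_i$ is a $1$-Lipschitz function of $y_if(W;x_i)$, which in turn is $Cm$-Lipschitz in $\norm\theta_\infty$. With~\eqref{eq:J}, this gives, for $\theta\in Q$ with $\norm{\theta-\theta_t}_\infty\le K_0\eta j$,
\begin{equation}\label{eq:drift}
\norm{z(\theta)-z_t}\le C\sqrt m\,\Lambda_t\big(e^{C\eta mj}-1+\tau_0^{1/4}\big).
\end{equation}
Let $\xi=\eta m+\tau_0^{1/4}$. By Jensen's inequality for the first term and the reverse triangle inequality for the second,
\[
\norm{\mom_t(z)-z_t}^2+\big\lVert\rms_t(z)-|z_t|\big\rVert^2\le2\sum_{j\le t}\beta_2^j\norm{z_{t-j}-z_t}^2\le C\xi^2m\Lambda_t^2 .
\]
The last step uses~\eqref{eq:drift} and holds once $\eta m$ is below a constant that depends on $\beta_2$ and the data.

Consider one coordinate, and let $z$, $p$ and $r$ be its entries in $z_t$, $\mom_t$ and $\rms_t$. If $r>0$, then $p^2/r\ge2|p|-r$ and $|p|\le K_0r$, so
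\[
z\,\frac pr\ge2|p|-r-K_0|z-p|\ge|z|-(K_0+2)|p-z|-\big|r-|z|\big| .
\]
If $r=0$, then $z=p=0$ and the same bound holds. Summing over the $md$ coordinates and using the Cauchy--Schwarz inequality gives $\ip{z_t,\Delta_t}\ge\norm{z_t}_1-C\xi m\Lambda_t$.

Let $\eta(t+1)\le\tau_0$. Along the segment from $\theta_t$ to $\theta_{t+1}$, the derivative of the loss in the direction $\Delta_t$ is $-\ip{z(\theta),\Delta_t}$ almost everywhere. By~\eqref{eq:drift} with $j=1$, it differs from $-\ip{z_t,\Delta_t}$ by at most $C\xi m\Lambda_t$. Choose $\tau_0$, and the upper bound on $\eta m$, so small that these errors and the one in~\eqref{eq:zlarge} total at most $\frac12c_0m\Lambda_t$. Writing $L_t=\loss(W_t)$, we get
\begin{equation}\label{eq:descent}
L_t-L_{t+1}\ge\tfrac12c_0\,\eta m\Lambda_t .
\end{equation}

\emph{Step 5: the margin.} Let $\ell_i$ be the loss on the $i$th sample at step $t$. Then $\alpha_i=1-e^{-\ell_i}$, so $\Lambda_t\ge1-e^{-L_t}$ by subadditivity. The inverse function $\ell^{-1}(L)=-\log(e^L-1)$ is convex, with derivative $-1/(1-e^{-L})$. By~\eqref{eq:descent},
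\[
\ell^{-1}(L_{t+1})\ge\ell^{-1}(L_t)+\frac{L_t-L_{t+1}}{1-e^{-L_t}}\ge\ell^{-1}(L_t)+\tfrac12c_0\,\eta m .
\]
Also $\ell^{-1}(L_0)\ge-L_0\ge-C\sqrt m$ by (b), and $y_if(W_t;x_i)=\ell^{-1}(\ell_i)\ge\ell^{-1}(L_t)$. This proves~\eqref{eq:margin}. Combining it with~\eqref{eq:odd} gives
\[
y_if(W_t;-x_i)\ge\big(cm-Cm^{3/4}\big)\eta t-C\sqrt m ,
\]
which is positive for large $m$ when $\eta t\ge C'/\sqrt m$ and $C'$ is a large enough constant.
\end{proof}

\end{document}
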